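\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,enumerate,fullpage,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{define}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}
\newenvironment{proof}{\noindent{\it Proof:~}}{\hfill$\diamondsuit$\medskip}

\DeclareMathOperator{\He}{Sym}
\def\eps{\varepsilon}
\def\T{\intercal}

\begin{document}

\title{A short proof of the minimum dwell-time stability theorem for LPV systems with jumps and piecewise differentiable parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Linear Parameter-Varying (LPV) systems with jumps are uniformly exponentially stable under a minimum dwell-time $\bar T$ when three matrix inequalities due to Briat are feasible. In this result, the parameters and their rates are bounded, the flow matrix stops depending on the timer at $\bar T$, and the Lyapunov matrix is assumed positive definite at the timer value $\bar T$ only. We prove it from one scalar differential inequality. Read forward in time, the inequality gives the decay of the Lyapunov function. Read backward from the next jump, it gives the missing lower bound on that function. No auxiliary stability theorem is used and the constants are explicit. The accompanying discrete-time Lyapunov inequality follows at once for every step made of a jump and a flow, the new parameter value being the one reached at the end of the step. Two examples show that these qualifications, which the original statement does not spell out, are necessary.
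\end{abstract}

\section{Introduction}

Impulsive systems, which alternate between flows and resets, are commonly analyzed with Lyapunov functions that depend on the time elapsed since the last reset \cite{Goebel:12,Briat:13}. If resets are at least $\bar T$ apart, this timer can be stopped at $\bar T$, and only a compact range of timer values has to be examined \cite{Allerhand:11,Briat:13}. LPV systems whose parameters drift at a bounded rate and occasionally jump have a similar structure \cite{Wirth:05}. Timer-dependent conditions for them were obtained in \cite{Briat:15} for piecewise constant parameters, in \cite{BK:17} for piecewise differentiable ones, and in \cite{Briat:17} when the state jumps as well. The central result of the last paper is its minimum dwell-time theorem \cite[Theorem 5]{Briat:17}, on which its results for uncertain systems, switched systems and hybrid state-feedback are built.

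A quadratic Lyapunov function with uniform upper and lower bounds, which strictly decreases along flows and does not increase at jumps, gives exponential decay by a standard argument; see \cite{Teel:13} for general results of this type. The difficulty in \cite[Theorem 5]{Briat:17} is that the lower bound is assumed at a single timer value. The proofs in \cite{BK:17} and in an earlier arXiv version of \cite{Briat:17} avoid it by assuming positive definiteness for all timer values. They recast the model as a hybrid inclusion and obtain asymptotic stability from \cite[Proposition 3.27]{Goebel:12}. The range dwell-time result \cite[Lemma 1]{Holicki:19} makes the same positivity assumption. For time-invariant matrices, positivity is deduced in \cite{Briat:13} by solving a Lyapunov differential equation. The proof of \cite[Theorem 5]{Briat:17} integrates separately before and after the timer stops, obtains a contraction at the jump instants, and returns to continuous time through the proof of a constant dwell-time theorem. More recently, lower bounds were dispensed with in \cite{BFP:26}, for time-invariant flow and jump maps on Banach spaces, by means of an impulsive Datko lemma.

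The objective of this paper is to show that no separate stage is needed for the lower bound. The inequality that makes the Lyapunov function $v$ decay also makes $v-\delta\|x\|^2$ nonincreasing between jumps, for small $\delta>0$. This difference is nonnegative when the next jump arrives, so it was nonnegative all along. The ingredients have clear precedents. The Lyapunov function is that of \cite{BK:17,Briat:17}, and the backward propagation of its positivity is observed in \cite{Briat:13,Briat:17}. Bounding $\frac{d}{dt}\|x\|^2$ from below is the classical way to obtain the lower bound in converse Lyapunov theorems for linear systems \cite[Chapter 7]{Rugh:96}. The contribution is to merge them into a single inequality that proves the theorem.

One clause of \cite[Theorem 5]{Briat:17} requires care. It asserts a discrete-time Lyapunov inequality for the maps between consecutive jump instants. As printed, it does not tie the new parameter value to the map, and its notation also admits the initial step, which contains no jump. Either reading makes the clause false, as we show by example. We prove it in the form that the proof in \cite{Briat:17} actually derives. The two stability conclusions, in continuous and in discrete time, are proved as stated there.\\

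\noindent\textbf{Outline.} Section \ref{sec:prel} describes the system. Section \ref{sec:stab} contains the proof, two consequences and the examples.

\noindent\textbf{Notations.} We write $\mathbb{S}^n$ for the real symmetric $n\times n$ matrices, $\preceq$ and $\prec$ for their usual orderings, and $\|\cdot\|$ for the Euclidean norm. Also, $\He[A]:=A+A^{\T}$ and $f(t^+):=\lim_{s\downarrow t}f(s)$.

\section{Preliminaries}\label{sec:prel}

Fix $\bar T>0$ and consider the system
\begin{equation}\label{eq:syst}
\begin{array}{rcl}
\dot x(t)&=&A(t-t_k,\rho(t))x(t),\quad t\in(t_k,t_{k+1}],\ k\ge0,\\
x(t_k^+)&=&J(\rho(t_k))x(t_k),\quad k\ge1,\\
x(0^+)&=&x(0)=x_0\in\mathbb{R}^n,\quad t_0=0.
\end{array}
\end{equation}

\begin{assumption}\label{hyp}
The parameter set $\mathcal{P}\subset\mathbb{R}^N$ and the rate set $\mathcal{D}\subset\mathbb{R}^N$ are compact boxes, and $0\in\mathcal{D}$. The functions $A:[0,\infty)\times\mathcal{P}\to\mathbb{R}^{n\times n}$ and $J:\mathcal{P}\to\mathbb{R}^{n\times n}$ are continuous, and $A(\tau,\rho)=A(\bar T,\rho)$ for $\tau\ge\bar T$.
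\end{assumption}

The vertex set of $\mathcal{D}$ is denoted by $\mathcal{D}^v$. A trajectory $\rho:[0,\infty)\to\mathcal{P}$, together with its jump instants $t_k$, is \emph{admissible} if $\rho(0^+)=\rho(0)$ and, for every $k\ge0$,
\begin{enumerate}[(i)]
\item $t_{k+1}-t_k\ge\bar T$;
\item $\rho$ is continuous on $(t_k,t_{k+1}]$, and $\dot\rho$ exists and lies in $\mathcal{D}$ at all but finitely many points of this interval.
\end{enumerate}
By (ii), $\rho$ is Lipschitz on each such interval, so $\rho(t_k^+)\in\mathcal{P}$ exists. In \cite{Briat:17}, the rate is further restricted on the boundary of $\mathcal{P}$ so as not to point outward. Every minimum dwell-time trajectory considered there is admissible here.

The next definition is needed only to state the discrete-time conclusions.

\begin{define}\label{def:M}
An \emph{arc} is a continuous function $\varrho:[0,T]\to\mathcal{P}$, with $T\ge\bar T$, such that $\dot\varrho\in\mathcal{D}$ outside a finite set. Let $\Psi_\varrho:=\Psi(T)$, where $\dot\Psi(\tau)=A(\tau,\varrho(\tau))\Psi(\tau)$ and $\Psi(0)=I$. For $\rho,\rho^+\in\mathcal{P}$, set
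\[
\mathcal{M}(\rho,\rho^+):=\{\Psi_\varrho J(\rho):\ \varrho\textnormal{ is an arc ending at }\rho^+\}.
\]
The \emph{pre-jump embedded system} is the recursion $x(t_{k+1})=M_kx(t_k)$, $k\ge0$, obtained by sampling \eqref{eq:syst}.
\end{define}

For $k\ge1$ we have $M_k\in\mathcal{M}(\rho(t_k),\rho(t_{k+1}))$. Conversely, each element of $\mathcal{M}(\rho,\rho^+)$ is the matrix $M_1$ of an admissible trajectory: hold the parameter at $\rho$ until $t_1=\bar T$, follow the arc until $t_2$, and stay constant afterwards. Since no jump precedes $t_1$, any prescribed value of $x(t_1)$ is attained by some solution.

\section{Stability analysis of LPV systems with jumps}\label{sec:stab}

The theorem and its complete proof are in Section \ref{sec:min}. Sections \ref{sec:cst} and \ref{sec:post} draw two consequences, and Section \ref{sec:ex} justifies the form given to the discrete-time inequality.

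\subsection{Stability under minimum dwell-time}\label{sec:min}

\begin{theorem}[Minimum dwell-time, after {\cite[Theorem 5]{Briat:17}}]\label{th:main}
Let Assumption \ref{hyp} hold. Suppose that $\eps>0$ and a differentiable function $P:[0,\bar T]\times\mathcal{P}\to\mathbb{S}^n$ satisfy $P(\bar T,\rho)\succ0$ and
\begin{align}
\partial_\tau P(\tau,\rho)+\sum_{i=1}^N\partial_{\rho_i}P(\tau,\rho)\mu_i+\He[P(\tau,\rho)A(\tau,\rho)]&\preceq-\eps I,\label{eq:flow}\\
\sum_{i=1}^N\partial_{\rho_i}P(\bar T,\rho)\mu_i+\He[P(\bar T,\rho)A(\bar T,\rho)]&\preceq-\eps I,\label{eq:tail}\\
J(\rho)^{\T}P(0,\rho^+)J(\rho)-P(\bar T,\rho)&\preceq0\label{eq:jump}
\end{align}
for all $\tau\in[0,\bar T]$, $\rho,\rho^+\in\mathcal{P}$ and $\mu\in\mathcal{D}^v$. By continuity and compactness, choose $\lambda,\delta>0$ so small that
\begin{equation}\label{eq:const}
\lambda P(\tau,\rho)\preceq\eps I,\qquad-\delta\He[A(\tau,\rho)]\preceq\eps I,\qquad\delta I\preceq P(\bar T,\rho)
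\end{equation}
on $[0,\bar T]\times\mathcal{P}$. Then the following statements hold.
\begin{enumerate}[(a)]
\item The system \eqref{eq:syst} is uniformly exponentially stable: along every admissible trajectory,
\[
\|x(t)\|^2\le\frac{\eps}{\lambda\delta}\,e^{-\lambda(t-s)}\|x(s)\|^2,\qquad t\ge s\ge0.
\]
\item So is the pre-jump embedded system: $\|x(t_k)\|^2\le\frac{\eps}{\lambda\delta}e^{-\lambda\bar T(k-j)}\|x(t_j)\|^2$ for $k\ge j\ge0$.
\item With $Q:=P(\bar T,\cdot)$, for all $\rho,\rho^+\in\mathcal{P}$ and all $M\in\mathcal{M}(\rho,\rho^+)$,
\[
M^{\T}Q(\rho^+)M\preceq e^{-\lambda\bar T}Q(\rho)\prec Q(\rho).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\theta(t):=\min\{t-t_k,\bar T\}$ on $(t_k,t_{k+1}]$, with $\theta(0):=0$, so that $\dot x=A(\theta,\rho)x$. Put
\[
v(t):=x(t)^{\T}P(\theta(t),\rho(t))x(t).
\]
This function is continuous on $[0,t_1]$ and on each $(t_k,t_{k+1}]$. For $k\ge1$ we have $\theta(t_k)=\bar T$, so \eqref{eq:jump} gives $v(t_k^+)\le v(t_k)$.

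The conditions \eqref{eq:flow} and \eqref{eq:tail} are affine in $\mu$, so they hold for $\mu=\dot\rho(t)\in\mathcal{D}$. Use the former when $t-t_k<\bar T$ and the latter when $t-t_k>\bar T$, followed by the first two bounds in \eqref{eq:const}. At all but finitely many points of each interval, this gives
\begin{equation}\label{eq:key}
\dot v\ \le\ -\eps\|x\|^2\ \le\ \min\Big\{-\lambda v,\ \ \delta\frac{d}{dt}\|x\|^2\Big\}.
\end{equation}
By the first entry of the minimum, and since $v$ does not increase at jumps, $e^{\lambda t}v(t)$ is nonincreasing on $[0,\infty)$. By the second, $v-\delta\|x\|^2$ is nonincreasing on each of the intervals. It is nonnegative at their right endpoints, where $\theta=\bar T$, by the last bound in \eqref{eq:const}. Hence it is nonnegative everywhere. Therefore, for $t\ge s\ge0$,
\begin{equation}\label{eq:chain}
\delta\|x(t)\|^2\ \le\ v(t)\ \le\ e^{-\lambda(t-s)}v(s)\ \le\ \frac{\eps}{\lambda}\,e^{-\lambda(t-s)}\|x(s)\|^2.
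\end{equation}
This is (a), and (b) follows since $t_k-t_j\ge(k-j)\bar T$. The middle inequality with $(s,t)=(t_1,t_2)$, $M_1=M$ and $x(t_1)$ arbitrary gives (c).
\end{proof}

Apart from the choice of $\lambda$ and $\delta$, the estimate uses only the chain rule and the mean value theorem. The sign of $v$ plays no role in \eqref{eq:key}, which is why positivity does not have to be established beforehand.

It is worth comparing this with a shortened proof assembled from the earlier arguments. One could freeze the parameter, transport $P(\bar T,\rho)$ backward with an invertible transition matrix as in \cite{Briat:13}, conclude that $P(\tau,\rho)\succ0$, extract a uniform lower bound by compactness, and only then run the standard decay estimate. The second entry of the minimum in \eqref{eq:key} replaces that whole preliminary stage. It also yields a lower bound $\delta$ that is read directly from $\eps$, $A$ and $P(\bar T,\cdot)$.

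\subsection{Stability under constant dwell-time}\label{sec:cst}

The proof of \cite[Theorem 5]{Briat:17} relies on that of the constant dwell-time result \cite[Theorem 3]{Briat:17}, in which the strict decrease occurs at the jumps. The dependence can now be reversed.

\begin{corollary}[Constant dwell-time]
Let Assumption \ref{hyp} hold, let $\eps>0$, and let $P:[0,\bar T]\times\mathcal{P}\to\mathbb{S}^n$ be differentiable with $P(\bar T,\cdot)\succ0$. Suppose that \eqref{eq:flow} holds with right-hand side $0$ and that \eqref{eq:jump} holds with right-hand side $-\eps I$. Then \eqref{eq:syst} and its pre-jump embedded system are uniformly exponentially stable over the admissible trajectories with $t_k=k\bar T$. Moreover, some positive definite $Q:\mathcal{P}\to\mathbb{S}^n$ satisfies $M^{\T}Q(\rho^+)M\prec Q(\rho)$ for all $M\in\mathcal{M}(\rho,\rho^+)$ given by arcs with $T=\bar T$.
\end{corollary}

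\begin{proof}
Choose $c,\eta>0$ such that $\He[A]\preceq(c-1)I$ and $\eta J^{\T}J\preceq\eps I$ everywhere. Then $P+\eta e^{-c\tau}I$ is positive definite at $\tau=\bar T$, satisfies \eqref{eq:jump}, and satisfies \eqref{eq:flow} with $\eta e^{-c\bar T}$ in place of $\eps$. The proof of Theorem \ref{th:main} applies to it, because \eqref{eq:tail} is used only when $t-t_k>\bar T$, which does not occur.
\end{proof}

The values of $A$ for $\tau>\bar T$ are irrelevant here, so the last requirement in Assumption \ref{hyp} is no restriction for this corollary.

\subsection{Connection with post-jump sampling}\label{sec:post}

In statement (c), $\rho^+$ is the endpoint of the arc. An inequality in which $\rho^+$ is free does hold if the state is sampled just after the jumps.

\begin{corollary}
Under the hypotheses of Theorem \ref{th:main}, $P\succeq\delta I$ on $[0,\bar T]\times\mathcal{P}$. Moreover, for every arc $\varrho:[0,T]\to\mathcal{P}$ and every $\rho^+\in\mathcal{P}$, the matrix $L:=J(\varrho(T))\Psi_\varrho$ satisfies
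\[
L^{\T}P(0,\rho^+)L\preceq e^{-\lambda T}P(0,\varrho(0)).
\]
\end{corollary}

\begin{proof}
For the first claim, use the first inequality of \eqref{eq:chain} at $t=\tau\le\bar T$, with a constant parameter and $x(\tau)$ arbitrary. For the second, let the parameter follow $\varrho$ until $t_1=T$ and equal $\rho^+$ afterwards. Then take $s=0$ and $t\downarrow t_1$ in the middle inequality of \eqref{eq:chain}.
\end{proof}

\subsection{Examples}\label{sec:ex}

The examples below show that the two broader readings of the discrete-time clause of \cite[Theorem 5]{Briat:17} fail for every positive $Q$. In both, $n=N=1$, $\bar T=\eps=1$, $\mathcal{P}=[0,1]$ and $\mathcal{D}=[-2,1/4]$.

\begin{example}[$\rho^+$ cannot be independent of $M$]
Let $A=-1-2\rho$, $J=e^{2\rho}$ and $P=e^{4\tau\rho}\ge1$. The left-hand sides of \eqref{eq:flow}, \eqref{eq:tail} and \eqref{eq:jump} are
\[
(4\tau\mu-2)e^{4\tau\rho}\le-1,\qquad(4\mu-2-4\rho)e^{4\rho}\le-1,\qquad0,
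\]
so Theorem \ref{th:main} applies. Take $\rho=1$ and the arc $\varrho(\tau)=(1-\tau)^2$, $\tau\in[0,1]$. This arc starts at $\rho$, and its rate never points out of $\mathcal{P}$. It gives $M=\Psi_\varrho J(1)=e^{-5/3}e^{2}=e^{1/3}$. If $M^{\T}Q(\rho^+)M\prec Q(\rho)$ held for every $\rho^+\in\mathcal{P}$, the choice $\rho^+=1$ would give $e^{2/3}Q(1)<Q(1)$, which is impossible.
\end{example}

\begin{example}[The initial step cannot be included]
Let $A=3-4\min\{\tau,1\}$, $J=0$ and $P=e^{8(1-\tau)}\ge1$. The three left-hand sides are $-(2+8\tau)P$, $-2$ and $-1$, so Theorem \ref{th:main} applies again. With a constant parameter $\rho$ and $t_1=1$, the initial step is $M_0=e$, and $e^2Q(\rho)<Q(\rho)$ is impossible. The stability estimates (a) and (b) do cover this step.
\end{example}

\section{Discussion and Future Works}

The lower bound was obtained within a single flow interval, from the strict flow inequality, a one-sided bound on $\He[A]$ and positivity at the right endpoint. Neither the jump map nor the length of the interval enters it, so singular jumps and unbounded dwell-times need no special treatment. The argument does not reach generators for which $\frac{d}{dt}\|x\|^2$ has no lower bound proportional to $\|x\|^2$, such as those of diffusion equations. It therefore does not replace the non-coercive theory of \cite{BFP:26}. The conditions themselves are unchanged, as are their conservatism and computational cost. Since \eqref{eq:const} is linear in $(P,\eps,\delta)$ for fixed $\lambda$, it could be added to the semidefinite programs of \cite{Briat:17} in order to certify a prescribed decay rate and overshoot.

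\end{document}
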